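# A short proof of strong convergence of the simultaneous algorithm for the split equality fixed-point problem of demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Kim proved that a simultaneous algorithm for the split equality fixed-point problem of demicontractive mappings $U$ and $T$ in real Hilbert spaces converges strongly to the solution of least norm. Their hypotheses are that a solution exists, that $I-U$ and $I-T$ are demiclosed at zero, and that the parameters satisfy the usual control conditions. We give a short, self-contained proof under the same hypotheses. It combines a one-step estimate with a penalty inequality that does not involve the algorithm. It needs no case distinction, no subsequence of the iterates, no boundedness or asymptotic regularity argument, and no convexity of the solution set.

*Keywords:* Split equality fixed-point problem, demicontractive mapping, strong convergence, penalty method.

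*2020 MSC:* 47H09, 47H10, 47J25.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces. The split feasibility problem of Censor and Elfving [5] asks for a point of a closed convex set whose image under a bounded linear operator lies in a second closed convex set. Censor and Segal [6] replaced the two sets by fixed point sets. Moudafi [11] then allowed a linear operator on each side. Given bounded linear operators $A:H_1\to H_3$, $B:H_2\to H_3$ and mappings $U:H_1\to H_1$, $T:H_2\to H_2$ with fixed point sets $F(U)$, $F(T)$, his split equality fixed-point problem (SEFP) is

$$\text{find } x\in F(U),\ y\in F(T)\ \text{ with }\ Ax=By. \tag{1.1}$$

For firmly quasi-nonexpansive mappings, Moudafi and Al-Shemas [12] studied the weak convergence of the simultaneous method

$$\begin{cases}x_{k+1}=U\big(x_k-\gamma_kA^*(Ax_k-By_k)\big),\\ y_{k+1}=T\big(y_k+\gamma_kB^*(Ax_k-By_k)\big).\end{cases}$$

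In 2017, Wang and Kim [17] combined a relaxed form of this method with a shrinking step used by Shehu and Ogbuisi [14]. Starting from any $x_0\in H_1$ and $y_0\in H_2$, their algorithm is

$$\begin{cases}
u_k=x_k-\gamma_kA^*(Ax_k-By_k), & v_k=y_k+\gamma_kB^*(Ax_k-By_k),\\
w_k=(1-t_k)u_k, & p_k=(1-t_k)v_k,\\
x_{k+1}=\alpha_kw_k+(1-\alpha_k)Uw_k,\quad & y_{k+1}=\beta_kp_k+(1-\beta_k)Tp_k.
\end{cases}\tag{1.2}$$

Their main result [17, Theorem 3.2], restated as Theorem 3.2 below, gives strong convergence for demicontractive mappings. Its proof first bounds the iterates and then distinguishes whether or not the error is eventually monotone. The first case is settled by Xu's lemma [18] on recursions $\Gamma_{k+1}\leqslant(1-t_k)\Gamma_k+t_ke_k$, and the second by Maingé's lemma [10].

Shorter arguments are known for related iterations of Halpern type [8]. Aoyama, Kimura and Kohsaka [2] proved a general theorem for strongly quasi-nonexpansive sequences of mappings, which Aoyama [1] used to simplify other convergence proofs. Khatibzadeh and Mohebbi [9, Theorem 2.3] gave a brief proof of such a theorem. It rests on a lemma of Saejung and Yotkaew [13], into which the two cases have been absorbed. Another known device avoids the cases by dividing the residual by $t_k$ and including it in the term $e_k$ of Xu's lemma. We recall this device from work of F. Wang, H.-K. Xu and their coauthors (cf. [16]), but have not traced its first appearance. In the forms known to us, all these arguments bound the iterates and then analyse weak limits of specially chosen subsequences of them.

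In this paper we prove the theorem of Wang and Kim without that analysis. All the negative terms in the one-step estimate for (1.2) can be evaluated at the single point $(w_k,p_k)$, where they form a penalty function for the least-norm problem associated with (1.1). A lower bound for this function, valid on the whole space, then shows that for each $\eta>0$ the squared error $\Gamma_k$ satisfies

$$\Gamma_{k+1}-\eta\leqslant(1-t_k)(\Gamma_k-\eta)$$

for all large $k$. Convergence follows by iterating this inequality.

## 2. Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $I$ for the identity. The spectral radii of $A^*A$ and $B^*B$ are $\lambda_A=\|A\|^2$ and $\lambda_B=\|B\|^2$.

**Definition 2.1.** Let $V$ be a self-mapping of a real Hilbert space.

(i) For $\mu\in(-\infty,1)$, the mapping $V$ is *$\mu$-demicontractive* if $F(V)\neq\emptyset$ and
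$$\|Vw-x\|^2\leqslant\|w-x\|^2+\mu\|w-Vw\|^2\quad\text{for all } w \text{ and all } x\in F(V).$$

(ii) The mapping $I-V$ is *demiclosed at zero* if $w_n\rightharpoonup w$ and $w_n-Vw_n\to0$ imply $Vw=w$.

Expanding the inner products gives, for all vectors $a,b$ and every real $s$,

$$\|(1-s)a+sb\|^2=(1-s)\|a\|^2+s\|b\|^2-s(1-s)\|a-b\|^2. \tag{2.1}$$

We use three textbook facts about weak convergence in Hilbert spaces: bounded sequences have weakly convergent subsequences, bounded linear operators preserve weak convergence, and the norm is weakly lower semicontinuous.

## 3. Main results

As is customary for split equality problems (see, e.g., [15]), we work in the Hilbert space $H=H_1\times H_2$ with $\|(x,y)\|^2=\|x\|^2+\|y\|^2$, and define $G:H\to H_3$ by $G(x,y)=Ax-By$. Since $G^*h=(A^*h,-B^*h)$, we have

$$\|G\|^2=\|G^*\|^2\leqslant L:=\lambda_A+\lambda_B.$$

The solution set $\Omega$ of (1.1) is the zero set of the residual

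$$R(x,y)=\|Ax-By\|^2+\|x-Ux\|^2+\|y-Ty\|^2.$$

**Lemma 3.1.** *Suppose that $I-U$ and $I-T$ are demiclosed at zero and that $\Omega\neq\emptyset$. Then $\Omega$ has a point of least norm. If $z^*$ is any such point, then for every $\eta>0$ there is $M>0$ such that*

$$\|z^*\|^2-\|q\|^2\leqslant\eta+MR(q)\quad\text{for all } q\in H. \tag{3.1}$$

*Proof.* Let $\{q_n\}$ be a bounded sequence in $H$ with $R(q_n)\to0$, and let $\bar q$ be the weak limit of a subsequence. By demiclosedness, $\bar q\in F(U)\times F(T)$, and by weak continuity of $G$, $G\bar q=0$. Hence

$$\bar q\in\Omega\quad\text{and}\quad\|\bar q\|\leqslant\limsup_{n\to\infty}\|q_n\|. \tag{3.2}$$

Applying this to a norm-minimizing sequence in $\Omega$ gives a point of least norm.

If (3.1) fails for every $M$, then there are $q_n\in H$ with

$$\|q_n\|^2+nR(q_n)<\|z^*\|^2-\eta,\qquad n\geqslant1.$$

Thus $\{q_n\}$ is bounded and $R(q_n)\to0$. Now (3.2) gives $\bar q\in\Omega$ with $\|\bar q\|^2\leqslant\|z^*\|^2-\eta$, contradicting the minimality of $\|z^*\|$. □

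**Theorem 3.2** (Wang and Kim [17])**.** *Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Let $U:H_1\to H_1$ be $\mu$-demicontractive and $T:H_2\to H_2$ be $\nu$-demicontractive, with $I-U$ and $I-T$ demiclosed at zero. Suppose that $\Omega\neq\emptyset$ and that, for some $\epsilon,\delta,\sigma>0$,*

(C1) $\gamma_k\in\big(\epsilon,\frac{2}{\lambda_A+\lambda_B}-\epsilon\big)$ *for all $k$, where $2/0$ is read as $\infty$;*

(C2) $\alpha_k\in(\mu+\delta,1-\delta)$ *and* $\beta_k\in(\nu+\sigma,1-\sigma)$ *for all $k$;*

(C3) $t_k\in(0,1)$ *for all $k$,* $t_k\to0$ *and* $\sum_{k=0}^\infty t_k=\infty$.

*Then $\Omega$ has a unique point $P_\Omega(0,0)$ nearest to the origin, and every sequence $\{(x_k,y_k)\}$ generated by* (1.2) *converges strongly to it.*

*Proof.* By (C1) and (C2), there is $c>0$ such that, for all $k$,

$$c\leqslant\min\{\gamma_k(2-\gamma_kL),\ (1-\alpha_k)(\alpha_k-\mu),\ (1-\beta_k)(\beta_k-\nu)\}. \tag{3.3}$$

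Let $z^*=(x^*,y^*)$ be a point of least norm in $\Omega$. Put $z_k=(x_k,y_k)$, $\Gamma_k=\|z_k-z^*\|^2$ and

$$a_k=(u_k,v_k)=z_k-\gamma_kG^*Gz_k,\qquad b_k=(w_k,p_k)=(1-t_k)a_k.$$

We estimate the three lines of (1.2) in turn.

Since $0\leqslant\gamma_kL\leqslant2$, the self-adjoint operator $I-\gamma_kGG^*$ lies between $-I$ and $I$. It maps $Gz_k$ to $Ga_k$, so $\|Ga_k\|\leqslant\|Gz_k\|$. Together with $Gz^*=0$ and (3.3), this gives

$$\begin{aligned}
\|a_k-z^*\|^2&=\Gamma_k-2\gamma_k\|Gz_k\|^2+\gamma_k^2\|G^*Gz_k\|^2\\
&\leqslant\Gamma_k-c\|Gz_k\|^2\leqslant\Gamma_k-c\|Ga_k\|^2.
\end{aligned}$$

Next, using (2.1), the last estimate, and $1-t_k\geqslant(1-t_k)^2$, we get

$$\begin{aligned}
\|b_k-z^*\|^2&=(1-t_k)\|a_k-z^*\|^2+t_k\|z^*\|^2-t_k(1-t_k)\|a_k\|^2\\
&\leqslant(1-t_k)\Gamma_k+t_k\|z^*\|^2-(1-t_k)\big(t_k\|a_k\|^2+c\|Ga_k\|^2\big)\\
&\leqslant(1-t_k)\Gamma_k+t_k\|z^*\|^2-t_k\|b_k\|^2-c\|Gb_k\|^2.
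\end{aligned}\tag{3.4}$$

Finally, since $1-\alpha_k>0$, it follows from (2.1), demicontractivity and (3.3) that

$$\begin{aligned}
\|x_{k+1}-x^*\|^2&=\alpha_k\|w_k-x^*\|^2+(1-\alpha_k)\|Uw_k-x^*\|^2-\alpha_k(1-\alpha_k)\|w_k-Uw_k\|^2\\
&\leqslant\|w_k-x^*\|^2-c\|w_k-Uw_k\|^2.
\end{aligned}$$

In the same way, $\|y_{k+1}-y^*\|^2\leqslant\|p_k-y^*\|^2-c\|p_k-Tp_k\|^2$. Adding these two inequalities and inserting (3.4), we obtain

$$\Gamma_{k+1}\leqslant(1-t_k)\Gamma_k+t_k\big(\|z^*\|^2-\|b_k\|^2\big)-cR(b_k). \tag{3.5}$$

Now fix $\eta>0$, take $M$ from Lemma 3.1, and choose $N$ so that $t_kM\leqslant c$ for all $k\geqslant N$. By (3.1) with $q=b_k$, the last two terms of (3.5) add up to at most $t_k\eta$ for these $k$. Therefore

$$\Gamma_{k+1}-\eta\leqslant(1-t_k)(\Gamma_k-\eta),\qquad k\geqslant N.$$

For $n>N$, iteration gives

$$\Gamma_n-\eta\leqslant(\Gamma_N-\eta)\prod_{k=N}^{n-1}(1-t_k)\leqslant\Gamma_N\exp\Big(-\sum_{k=N}^{n-1}t_k\Big).$$

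By (C3), $\limsup_{n}\Gamma_n\leqslant\eta$. As $\eta>0$ was arbitrary, $z_n\to z^*$. This holds for every point $z^*$ of least norm in $\Omega$, so there is only one such point. □

**Remark 3.3.** The proof is simpler than the earlier arguments in the following respects.

(i) It uses none of the sequence lemmas of [10, 13, 18] and has no cases. The iteration in the last display, which is the elementary case of Xu's lemma with constant $e_k$, takes their place.

(ii) It does not need to show that the iterates are bounded, that their residuals tend to zero, or that $z_k$, $a_k$, $b_k$ and $z_{k+1}$ approach one another, even along a subsequence. Weak compactness enters only through (3.2), which does not involve the algorithm.

(iii) It needs neither the convexity of $F(U)$ and $F(T)$ nor the variational characterization of the metric projection.

By comparison, to deduce the theorem from [2] or [9], one must check that the composite mappings in (1.2) form a strongly quasi-nonexpansive sequence with a joint demiclosedness property. This still takes estimates like those for the first and third lines of (1.2), and the proof of the general theorem and of its sequence lemmas comes on top of them.

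**Remark 3.4.** The ingredients have precedents. The descent estimates for the first and third lines of (1.2) are standard and appear in [17]. Keeping the negative term of (2.1), so that lower semicontinuity can replace the projection inequality, is done in the proof of [9, Theorem 2.3]. Lemma 3.1 is the classical convergence argument for exterior penalty methods [7], carried out in the weak topology. Weighing the residual against $t_k$ is the device recalled in Section 1. Our contribution is to arrange the estimate (3.5) at the single point $b_k$, so that the global inequality (3.1) replaces the analysis of subsequences of the iterates.

## 4. Applications

We record two consequences. Neither is needed for the proof above.

**(a) Firmly nonexpansive mappings**

A self-mapping $V$ of a Hilbert space is *firmly nonexpansive* if

$$\|Vw-Vx\|^2\leqslant\|w-x\|^2-\|(I-V)w-(I-V)x\|^2\quad\text{for all } w,x. \tag{4.1}$$

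The projections and resolvents used for the feasibility, null point and equilibrium problems in [17, Section 4] are of this kind.

**Theorem 4.1.** *Let $A$ and $B$ be bounded linear operators, let $U$ and $T$ be firmly nonexpansive, and let $\Omega\neq\emptyset$. If* (C1)–(C3) *hold with $\mu=\nu=-1$, then the sequence generated by* (1.2) *converges strongly to $P_\Omega(0,0)$.*

*Proof.* Taking $x$ to be a fixed point in (4.1) shows that $U$ and $T$ are $(-1)$-demicontractive. Both are nonexpansive. By Browder's demiclosedness principle (see [4]), $I-V$ is demiclosed at zero for every nonexpansive self-mapping $V$ of a Hilbert space. Hence Theorem 3.2 applies. □

**(b) A rate under an error bound**

Inequality (3.5) also yields a rate when the residual controls the distance to $\Omega$. For Halpern iterations in $\mathbb R^n$, Barros, Behling, Guigues and Santos [3] obtained rates under Hölder error bounds. The order below agrees with theirs for a linear error bound.

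**Theorem 4.2.** *Under the hypotheses of Theorem* 3.2*, let $t_k=2/(k+3)$, $z^*=P_\Omega(0,0)$ and $d=\|z^*\|$, and let $c>0$ satisfy* (3.3)*. Suppose in addition that there is $\kappa>0$ with $\operatorname{dist}(q,\Omega)^2\leqslant\kappa R(q)$ whenever $\|q\|\leqslant d$. Then*

$$\|(x_n,y_n)-z^*\|^2\leqslant\frac{2\|(x_0,y_0)-z^*\|^2+4\kappa d^2n/c}{(n+1)(n+2)},\qquad n\geqslant0.$$

*Proof.* If $\|q\|\leqslant d$, then $0\leqslant d-\|q\|\leqslant\operatorname{dist}(q,\Omega)$, and so

$$d^2-\|q\|^2\leqslant2d\sqrt{\kappa R(q)}.$$

This inequality is trivial when $\|q\|>d$. Since $2t_kd\sqrt{\kappa R(b_k)}\leqslant cR(b_k)+\kappa d^2t_k^2/c$, it follows from (3.5) that

$$\Gamma_{k+1}\leqslant(1-t_k)\Gamma_k+\kappa d^2t_k^2/c.$$

Multiplying by $(k+2)(k+3)$ gives

$$(k+2)(k+3)\Gamma_{k+1}\leqslant(k+1)(k+2)\Gamma_k+4\kappa d^2/c.$$

Summing over $k=0,\dots,n-1$ proves the claim. □
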